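\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}[1]{{}^{t}\!#1}

\title[Exact control with a total variation term]
{A short proof of convergence to the exact control of a linear mechanical
system with an $H^1$ plus total variation cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear mechanical system can be brought to rest by penalizing its final
state and letting the marginal cost $\varepsilon$ of the control go to zero.
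Ph.~Destuynder and E.~Liberge have studied this limit when the cost is a
coercive quadratic form on $H^1_0$ plus a multiple of the total variation. We
give a short proof of their convergence theorem under their hypotheses:
finitely many degrees of freedom, constant matrices and exact controllability.
One quadratic minimization solves the optimality system for every
$\varepsilon\geq0$, and one inequality compares the solutions. If the
uncontrolled final state is not zero, the limit system has a unique solution,
and the control, its multiplier, the state and the rescaled adjoint state
converge uniformly at the rate $\varepsilon$. In the remaining case the
optimal controls vanish, and we show that the uniqueness originally asserted
for the limit adjoint state is false. The same inequality gives the
convergence of the algorithm which computes the exact control. An example is
solved in closed form.
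\end{abstract}

\maketitle

\section{Introduction}
Adding the total variation to the cost of a control is a natural way to limit
its oscillations. Ph.~Destuynder and E.~Liberge \cite{DL} do so for an exactly
controllable second order system with constant matrices, the cost also
containing a coercive $H^1_0$ term. Their main result \cite[\S3.3]{DL}
concerns the optimal control $u^\varepsilon$, the multiplier
$\lambda^\varepsilon$ of the total variation, the state $X^\varepsilon$ and
the adjoint state $P^\varepsilon$. It says that, when the marginal cost
$\varepsilon$ goes to zero,
\[
(u^\varepsilon,\lambda^\varepsilon,X^\varepsilon,P^\varepsilon/\varepsilon)
\longrightarrow(u^0,\lambda^0,X^0,P^1)
\quad\text{in }H^1_0\times L^\infty\times C^1\times C^1,
\]
where $u^0$ is the exact control of least cost and the limit is determined by
a finite dimensional equation $\Lambda(\Phi)=L$.

The argument of \cite{DL} smooths the total variation, removes the smoothing
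by weak and then strong convergence, studies $\Lambda$ through three
coerciveness theorems and a fixed point, and passes to the limit in
$\varepsilon$, again weakly and then strongly. We replace all this by two
steps:
\begin{enumerate}
\item the minimization of one \emph{quadratic} functional gives the control,
the multiplier and the adjoint state together, for $\varepsilon>0$ and
$\varepsilon=0$ alike (Theorem \ref{th:exist});
\item the difference of two optimality systems gives one inequality (Theorem
\ref{th:stab}), from which the uniqueness and the four convergences are read
off, with a rate (Theorem \ref{th:main}).
\end{enumerate}

The delicate point is that $\Lambda$ vanishes near the origin, so that it is
not strictly monotone. For this reason two assertions of \cite{DL} are false:
the uniqueness of $\Phi$ when $L=0$, and the bound $|\Phi|\leq c|L|$ (Remark
\ref{rem:dead}). We prove the uniqueness for every $L\neq0$, and the bound
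with an additive constant. We also prove the convergence of
$\lambda^\varepsilon$ and $P^\varepsilon/\varepsilon$, which is stated in
\cite{DL} but not treated by the argument given there. The idea is to keep the
nonnegative term which is usually dropped from the monotonicity inequality. It
controls the multiplier at the times when the control moves, and this is
enough because the adjoint state is analytic.

Several ingredients come from earlier work. The multiplier $\lambda$ is the
one used for Bingham fluids by G.~Duvaut and J.-L.~Lions \cite{DuL} and by
R.~Glowinski \cite{G}. Minimizing over the adjoint data is the Hilbert
uniqueness method of J.-L.~Lions \cite{L}; see \cite{GL,Bo} for its penalized
form, and U.~Biccari and E.~Zuazua \cite{BZ} for nonsmooth functionals. The
use of analyticity is familiar from bang-bang control. The work closest to our
method is that of M.-J.~Lai and W.~Yin \cite{LY} on $\ell^1+\ell^2$
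minimization in $\R^n$. Our quadratic functional is the counterpart of the one
in their Section~2. Theorem \ref{th:stab} and its application to the algorithm
are counterparts of the restricted strong convexity in their Section~4.

The convergence of $u^\varepsilon$ alone also follows from the general theory
of Tikhonov regularization. Once a multiplier is known to exist, the estimate
of M.~Burger and S.~Osher \cite{BO} gives it in $H^1_0$ at the rate
$\sqrt\varepsilon$ (see Remark \ref{rem:rate}), but it gives neither the
uniqueness of $P^1$ nor the uniform convergence of $\lambda^\varepsilon$.
First order rates are known in other settings, for instance for $\ell^1$
penalties under an injectivity condition \cite{GHS}, and for the heat equation
with a quadratic cost and regular targets \cite{K}.

Section \ref{sec:model} describes the model. Section \ref{sec:control}
contains the proofs, in which no result of \cite{DL} is used. Section
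\ref{sec:example} treats an example.

\section{The mechanical model and its adjoint}\label{sec:model}
Let $T>0$. Let $\cM,\cC,\cK$ be constant real $N\times N$ matrices, with $\cM$
symmetric positive definite, and let $\cB$ be a constant real $N\times p$
matrix. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean scalar
products and norms, and $\tr\cB$ for the transpose of $\cB$. Given
$X_0,X_1\in\R^N$ and $\cF\in[L^2(]0,T[)]^N$, the state associated with a
control $v\in V=[H^1_0(]0,T[)]^p$ is the solution of
\begin{equation}\label{eq:state}
\cM\ddot X+\cC\dot X+\cK X=\cF+\cB v,\qquad X(0)=X_0,\quad\dot X(0)=X_1 .
\end{equation}
By the variation of constants formula, $v\mapsto X$ is affine and continuous
from $V$ into $[C^1([0,T])]^N$. In particular the final state can be written
\[
\big(X(T),\dot X(T)\big)=Av-b\in\R^{2N},
\]
where $A:V\to\R^{2N}$ is linear and continuous and $-b$ is the final state
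without control. The control $v$ is \emph{exact} if $Av=b$.

For $y=(y_0,y_1)\in\R^{2N}$, let $Q_y$ be the solution of
\begin{equation}\label{eq:adj}
\cM\ddot Q-\tr\cC\dot Q+\tr\cK Q=0,\qquad
\cM Q(T)=y_1,\quad\cM\dot Q(T)=-y_0+\tr\cC Q(T).
\end{equation}
The map $y\mapsto Q_y$ is a linear bijection onto the solutions of this
differential equation. They are real analytic, since the matrices are
constant. Multiplying \eqref{eq:state}, with $X_0=X_1=0$ and $\cF=0$, by $Q_y$
and integrating by parts, we get
\begin{equation}\label{eq:dual}
(y,Av)=\int_0^T(\tr\cB Q_y,v)\qquad\text{for all }y\in\R^{2N},\ v\in V.
\end{equation}

\begin{definition}\label{def:contr}
The system is \emph{exactly controllable} if $\tr\cB Q_y\equiv0$ on $[0,T]$
implies $y=0$. By \eqref{eq:dual}, this is the same as saying that $A$ is
onto. \hfill$\Box$
\end{definition}

\noindent This property is assumed from now on, as in \cite{DL}.

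\section{The control problem and its limit}\label{sec:control}
We first write the optimality system, then we solve it, and finally we compare
its solutions.

\subsection{The criterion and the optimality system}
Throughout, $\alpha\geq0$, $\beta>0$ and $\gamma>0$. By Poincar\'e's
inequality, $V$ is a Hilbert space for
\[
a(u,v)=\int_0^T\big[\alpha(u,v)+\beta(\dot u,\dot v)\big],\qquad
\|v\|^2=a(v,v).
\]
The cost of a control and the criterion of \cite{DL} are
\[
j(v)=\frac12\|v\|^2+\gamma\int_0^T|\dot v|,\qquad
J^\varepsilon(v)=\frac12|Av-b|^2+\varepsilon j(v).
\]
For $\varepsilon\geq0$ we look for
$(u,\lambda,y)\in V\times[L^2(]0,T[)]^p\times\R^{2N}$ such that
\begin{gather}
a(u,v)+\gamma\int_0^T(\lambda,\dot v)+(y,Av)=0
\quad\text{for all }v\in V,\label{eq:S1}\\
|\lambda|\leq1\quad\text{and}\quad(\lambda,\dot u)=|\dot u|
\quad\text{almost everywhere},\label{eq:S2}\\
Au-b=\varepsilon y.\label{eq:S3}
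\end{gather}
A solution is denoted by $(u^\varepsilon,\lambda^\varepsilon,y^\varepsilon)$
and its state by $X^\varepsilon$. For $\varepsilon>0$ the adjoint state is
$P^\varepsilon=Q_{Au^\varepsilon-b}=\varepsilon Q_{y^\varepsilon}$, and by
\eqref{eq:dual} we recognize the mixed formulation \cite[(29)]{DL}. For
$\varepsilon=0$ we recognize the limit system \cite[(34)]{DL}, with
$P^1=Q_{y^0}$.

\subsection{Solution by one quadratic minimization}
We use the following textbook fact \cite[Corollary 3.23]{Br}: on a nonempty
closed convex subset of a Hilbert space, a continuous convex function with
bounded sublevel sets attains its minimum.

\begin{theorem}\label{th:exist}
Assume exact controllability. For every $b\in\R^{2N}$ and every
$\varepsilon\geq0$, the system \eqref{eq:S1}--\eqref{eq:S3} has a solution. In
any solution, $u$ is the unique minimizer of $J^\varepsilon$ if
$\varepsilon>0$, and the unique minimizer of $j$ among the exact controls if
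$\varepsilon=0$.
\end{theorem}

\begin{proof}
By the Riesz theorem, \eqref{eq:S1} defines $u=U(y,\lambda)$ as a continuous
linear function of $(y,\lambda)$. Let $\Sigma$ be the bounded closed convex
set of those $\lambda\in[L^2(]0,T[)]^p$ such that $|\lambda|\leq1$ almost
everywhere. We minimize on $\R^{2N}\times\Sigma$ the convex quadratic
functional
\[
D(y,\lambda)=\frac12\|U(y,\lambda)\|^2+\frac\varepsilon2|y|^2+(b,y).
\]
Let $R$ be a linear right inverse of $A$. The choice $v=Ry$ in \eqref{eq:S1}
gives a constant $c_0$, independent of $b$ and $\gamma$, such that
\begin{equation}\label{eq:coer}
|y|\leq c_0\big(\|U(y,\lambda)\|+\gamma\big)
\quad\text{on }\R^{2N}\times\Sigma.
\end{equation}
Hence $D\geq\frac12\|U\|^2-c_0|b|(\|U\|+\gamma)$. On a sublevel set of $D$
this bounds $U$, and then $y$. So $D$ has a minimizer $(y,\lambda)$. With
$u=U(y,\lambda)$, the derivative of $D$ in the direction $(z,\mu-\lambda)$ is
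\[
(\varepsilon y+b-Au,z)-\gamma\int_0^T(\mu-\lambda,\dot u)\geq0
\qquad(z\in\R^{2N},\ \mu\in\Sigma).
\]
Taking $\mu=\lambda$ gives \eqref{eq:S3}. Taking $z=0$ and
$\mu=\dot u/|\dot u|$, with $\mu=0$ where $\dot u=0$, gives
$\int_0^T[|\dot u|-(\lambda,\dot u)]\leq0$. The integrand is nonnegative,
whence \eqref{eq:S2}.

Now let $(u,\lambda,y)$ be any solution and let $v\in V$. By \eqref{eq:S2} we
have $|\dot u+\dot v|\geq|\dot u|+(\lambda,\dot v)$, so that \eqref{eq:S1}
yields
\[
j(u+v)\geq j(u)-(y,Av)+\tfrac12\|v\|^2 .
\]
For $\varepsilon=0$ and $Av=0$ this is the claim. For $\varepsilon>0$, it
gives with \eqref{eq:S3} that
$J^\varepsilon(u+v)\geq J^\varepsilon(u)+\frac\varepsilon2\|v\|^2$.
\end{proof}

\subsection{The limit when the marginal cost vanishes}

\subsubsection{Monotonicity}
Let $(u,\lambda,y)$ and $(w,\mu,z)$ be two triples satisfying
\eqref{eq:S1}--\eqref{eq:S2}, and set
\[
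\delta u=w-u,\qquad\delta\lambda=\mu-\lambda,\qquad\delta y=z-y,\qquad
m=-(\delta y,A\delta u).
\]
Condition \eqref{eq:S2} implies $\dot u=|\dot u|\lambda$ and
$\dot w=|\dot w|\mu$, and also $|\delta\lambda|^2\leq2-2(\lambda,\mu)$.
Therefore, almost everywhere,
\begin{equation}\label{eq:point}
(\delta\lambda,\delta\dot u)=\big(|\dot u|+|\dot w|\big)\big(1-(\lambda,\mu)\big)
\geq\tfrac12|\dot u|\,|\delta\lambda|^2 .
\end{equation}
Subtracting the two equations \eqref{eq:S1} and taking $v=\delta u$, we obtain
\begin{equation}\label{eq:mono}
\|\delta u\|^2+\frac\gamma2\int_0^T|\dot u|\,|\delta\lambda|^2\leq m .
\end{equation}

\subsubsection{Stability at a nonzero control}
The second term of \eqref{eq:mono} is the one which controls the dual
variables.

\begin{theorem}\label{th:stab}
Assume exact controllability, and let $(u,\lambda,y)$ satisfy
\eqref{eq:S1}--\eqref{eq:S2} with $u\neq0$. There is a constant $c_1$,
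depending on $u$, such that for every triple $(w,\mu,z)$ satisfying
\eqref{eq:S1}--\eqref{eq:S2},
\begin{equation}\label{eq:stab}
|\delta y|+\|\delta\dot u\|_{L^\infty}+\|\delta\lambda\|_{L^\infty}
\leq c_1\sqrt m .
\end{equation}
\end{theorem}

\begin{proof}
The letter $c$ denotes constants independent of $(w,\mu,z)$. For
$(k,\xi)\in\R^p\times\R^{2N}$ put
\[
h_{k,\xi}(t)=k+\int_0^t\tr\cB Q_\xi,\qquad
\nu(k,\xi)=\int_0^T|\dot u|\,|h_{k,\xi}| .
\]
The seminorm $\nu$ is a norm. Indeed, the set $\{\dot u\neq0\}$ has positive
measure, because $u\in V$ is not zero. If $\nu(k,\xi)=0$, the analytic
function $h_{k,\xi}$ vanishes on this set, hence everywhere. So $k=0$ and
$\tr\cB Q_\xi\equiv0$, and then $\xi=0$ by Definition \ref{def:contr}.

By \eqref{eq:S1} and \eqref{eq:dual}, the distributional derivative of
$\beta\delta\dot u+\gamma\delta\lambda$ is
$\alpha\delta u+\tr\cB Q_{\delta y}$. Thus, for some $k\in\R^p$,
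\begin{equation}\label{eq:int}
\beta\delta\dot u(t)+\gamma\delta\lambda(t)-\alpha\int_0^t\delta u
=h_{k,\delta y}(t)\quad\text{almost everywhere}.
\end{equation}
From the Cauchy--Schwarz and Poincar\'e inequalities, and then
\eqref{eq:mono},
\[
\nu(k,\delta y)\leq c\,\|\dot u\|_{L^2}\|\delta u\|
+\gamma\Big(\int_0^T|\dot u|\Big)^{1/2}
\Big(\int_0^T|\dot u|\,|\delta\lambda|^2\Big)^{1/2}\leq c\sqrt m .
\]
All norms on $\R^p\times\R^{2N}$ are equivalent, so
$|k|+|\delta y|\leq c\sqrt m$. Going back to \eqref{eq:int}, we get
$|\beta\delta\dot u+\gamma\delta\lambda|\leq c\sqrt m$ almost everywhere.
Finally $(\delta\lambda,\delta\dot u)\geq0$ by \eqref{eq:point}, and therefore
\[
\beta^2|\delta\dot u|^2+\gamma^2|\delta\lambda|^2
\leq|\beta\delta\dot u+\gamma\delta\lambda|^2\leq c\,m .\qedhere
\]
\end{proof}

\subsubsection{Convergence to the exact control}
We can now prove the main theorem.

\begin{theorem}\label{th:main}
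Assume exact controllability, $\alpha\geq0$, $\beta>0$ and $\gamma>0$.

If $b\neq0$, the limit system has exactly one solution
$(u^0,\lambda^0,X^0,P^1)$, and $u^0$ is the unique exact control of least
cost. There is a constant $c_2$, depending on the data, such that for every
$\varepsilon>0$ and every solution of \eqref{eq:S1}--\eqref{eq:S3},
\begin{equation}\label{eq:rate}
\|u^\varepsilon-u^0\|_{W^{1,\infty}}
+\|\lambda^\varepsilon-\lambda^0\|_{L^\infty}
+\|X^\varepsilon-X^0\|_{C^1}
+\Big\|\frac{P^\varepsilon}\varepsilon-P^1\Big\|_{C^1}\leq c_2\,\varepsilon .
\end{equation}
In particular the optimal controls $u^\varepsilon$ converge strongly to $u^0$
in $[H^1_0(]0,T[)]^p$.

If $b=0$, then $u^\varepsilon=u^0=0$, $X^\varepsilon=X^0$ and
$P^\varepsilon=0$. One may choose $\lambda^\varepsilon=\lambda^0=0$ and
$P^1=0$, and the left-hand side of \eqref{eq:rate} is then zero.
\end{theorem}

\begin{proof}
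If $b=0$, the triple $(0,0,0)$ solves \eqref{eq:S1}--\eqref{eq:S3} for every
$\varepsilon\geq0$, and the control is unique by Theorem \ref{th:exist}.

Let $b\neq0$ and fix a solution $(u^0,\lambda^0,y^0)$ given by Theorem
\ref{th:exist}. Since $Au^0=b$, we have $u^0\neq0$. We apply Theorem
\ref{th:stab} to this triple, the second triple being any solution for some
$\varepsilon\geq0$. By \eqref{eq:S3}, $A\delta u=\varepsilon(y^0+\delta y)$,
so that
\begin{equation}\label{eq:m}
m=-\varepsilon(\delta y,y^0+\delta y)\leq\varepsilon|y^0|\,|\delta y|
\leq\varepsilon|y^0|\,c_1\sqrt m .
\end{equation}
Thus the right-hand side of \eqref{eq:stab} is at most
$c_1^2|y^0|\varepsilon$. For $\varepsilon=0$ this is the uniqueness. For
$\varepsilon>0$ it gives \eqref{eq:rate}, because $\delta u(0)=0$, and because
$X^\varepsilon-X^0$ and $P^\varepsilon/\varepsilon-P^1=Q_{\delta y}$ are
continuous linear functions of $\delta u$ and $\delta y$ with values in $C^1$.
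\end{proof}

\begin{remark}\label{rem:rate}
For the convergence of $u^\varepsilon$ in $V$ alone, Theorem \ref{th:stab} is
not needed. The equality in \eqref{eq:m} and \eqref{eq:mono} give at once
$\|u^\varepsilon-u^0\|^2\leq m\leq\varepsilon|y^0|^2/4$, an estimate of the
type found in \cite{BO}. When $b\neq0$, the order $\varepsilon$ in
\eqref{eq:rate} cannot be improved. Indeed, $v=u^0$ in \eqref{eq:S1} gives
\begin{equation}\label{eq:energy}
\|u^0\|^2\leq-(y^0,b),
\end{equation}
so $y^0\neq0$, while $A(u^\varepsilon-u^0)/\varepsilon=y^\varepsilon\to y^0$.
Note also that $\lambda^\varepsilon$ is unique whenever $u^\varepsilon\neq0$,
by \eqref{eq:stab} with $m=0$. \hfill$\Box$
\end{remark}

\subsubsection{The equation $\Lambda(\Phi)=L$ and the algorithm}
In \cite{DL} an adjoint state $Q_y$ is described by its initial data
$\Psi=(Q_y(0),\dot Q_y(0))$. We have $y=S\Psi$ for an invertible matrix $S$.
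Minimizing $D(S\Psi,\cdot)$ on $\Sigma$, as in Theorem \ref{th:exist}, gives a
triple $(u(\Psi),\lambda,S\Psi)$ satisfying \eqref{eq:S1}--\eqref{eq:S2}, and
$u(\Psi)$ is unique by \eqref{eq:mono}. In view of \eqref{eq:dual}, the
operator and the right-hand side of \cite{DL} are
\[
\Lambda(\Psi)=-\tr SA\,u(\Psi),\qquad L=-\tr S\,b .
\]
So $\Lambda(\Phi)=L$ is the system \eqref{eq:S1}--\eqref{eq:S3} with
$\varepsilon=0$ and $y=S\Phi$. Let $\kappa$ be the norm of
$\tr SA:V\to\R^{2N}$.

\begin{theorem}\label{th:algo}
Assume exact controllability. For every $L\in\R^{2N}$ the equation
$\Lambda(\Phi)=L$ has a solution, which is unique if $L\neq0$. Every solution
satisfies $u(\Phi)=u^0$ and $|\Phi|\leq c_3(\gamma+|L|)$, with $c_3$
independent of $L$ and $\gamma$. If $0<\varrho<2/\kappa^2$, the sequence
\[
\Phi^{n+1}=\Phi^n-\varrho\,[\Lambda(\Phi^n)-L]
\]
converges to a solution from any $\Phi^0$, and $u(\Phi^n)\to u^0$ in $V$. Both
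convergences are geometric if $L\neq0$.
\end{theorem}

\begin{proof}
The existence, the uniqueness and the equality $u(\Phi)=u^0$ restate Theorems
\ref{th:exist} and \ref{th:main}. By \eqref{eq:energy} and \eqref{eq:coer},
$\|u^0\|^2\leq c_0|b|(\|u^0\|+\gamma)$. Hence $\|u^0\|\leq c_0|b|+\gamma$, and
\eqref{eq:coer} gives the bound on $\Phi$.

For the triples attached to any two vectors $\Phi$ and $\Psi$ we have
$m=(\Lambda(\Psi)-\Lambda(\Phi),\Psi-\Phi)$, and \eqref{eq:mono} gives
$|\Lambda(\Psi)-\Lambda(\Phi)|^2\leq\kappa^2m$. In particular $\Lambda$ is
Lipschitz continuous. Let $\Phi$ be a solution and let $m_n$ be the value of
$m$ for $\Psi=\Phi^n$. Expanding the square,
\begin{equation}\label{eq:fejer}
|\Phi^{n+1}-\Phi|^2+\varrho(2-\varrho\kappa^2)\,m_n\leq|\Phi^n-\Phi|^2 .
\end{equation}
Therefore $\|u(\Phi^n)-u^0\|^2\leq m_n\to0$. If $L\neq0$, then \eqref{eq:stab}
gives $m_n\geq c|\Phi^n-\Phi|^2$ with $c>0$, and \eqref{eq:fejer} shows that
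$|\Phi^n-\Phi|$ and $m_n$ tend to zero geometrically. If $L=0$, we use the
classical Fej\'er argument \cite[Chapter 5]{BC}. The bounded sequence $\Phi^n$
has a cluster point $\Phi^*$, which is a solution because
$\Lambda(\Phi^n)\to L$. By \eqref{eq:fejer} with $\Phi=\Phi^*$, the whole
sequence converges to $\Phi^*$.
\end{proof}

\begin{remark}\label{rem:dead}
The condition $L\neq0$ and the term $\gamma$ in the bound are both necessary.
If $\int_0^T|\tr\cB Q_y|\leq\gamma$, then
\[
u=0,\qquad\lambda(t)=\frac1\gamma\int_0^t\tr\cB Q_y
\]
satisfy \eqref{eq:S1}--\eqref{eq:S2}. Thus $\Lambda=0$ on a ball centered at
the origin. Every point of this ball solves $\Lambda(\Phi)=0$, and for
$L\neq0$, however small, the solution lies outside the ball. This contradicts
the uniqueness at $L=0$ in \cite[Theorem 3.6]{DL}, the bound $|\Phi|\leq c|L|$
derived in its proof, and \cite[Theorems 3.4 and 3.5]{DL}. These assertions
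rest on the relation $u(s\Psi)=s\,u(\Psi)$ for $0\leq s\leq1$, which does not
hold when $\gamma>0$. \hfill$\Box$
\end{remark}

\subsubsection{The effect of the total variation term}
Let $u_1,u_2$ be the exact controls of least cost for two values
$\gamma_1<\gamma_2$. Adding the two inequalities which express their
minimality gives $\int_0^T|\dot u_2|\leq\int_0^T|\dot u_1|$. So the total
variation of $u^0$ is a nonincreasing function of $\gamma$.

The flattening of the control is obtained with the test function of
\cite[\S3.3.9]{DL}, which we apply to the whole vector $u^0$ instead of one
component. Suppose that $u^0(t_1)=u^0(t_2)=d$ with $t_1<t_2$. Take $v=u^0-d$
on $[t_1,t_2]$ and $v=0$ elsewhere. Since
$\|v\|_{L^\infty}\leq\frac12\int_0^T|\dot v|$, the relations
\eqref{eq:dual}--\eqref{eq:S2} give
\[
\|v\|^2+\gamma\int_0^T|\dot v|=-\int_{t_1}^{t_2}(\tr\cB P^1+\alpha d,v)
\leq\frac12\int_{t_1}^{t_2}|\tr\cB P^1+\alpha d|\ \int_0^T|\dot v| .
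\]
Consequently,
\begin{equation}\label{eq:flat}
\int_{t_1}^{t_2}|\tr\cB P^1+\alpha d|\leq2\gamma
\quad\Longrightarrow\quad u^0=d\ \text{ on }[t_1,t_2].
\end{equation}
We keep $P^1$ in this criterion. By Remark \ref{rem:dead}, it cannot be
bounded by a fixed multiple of the size of $(X_0,X_1,\cF)$, as is done in
\cite{DL}.

\section{An explicit test on a single mass}\label{sec:example}
Take $N=p=1$, $T=2$, $\alpha=0$, $\beta=1$ and the equation $\ddot X=v$, with
$X_0=\ell$ and $X_1=-\ell$, where $\ell\geq0$. Then $b=(\ell,\ell)$. For
$y=(0,-q)$ with $q\geq0$ we have $Q_y\equiv-q$. Set $u(0)=0$ and
\[
\dot u(t)=\operatorname{sign}(1-t)\,\big(q|1-t|-\gamma\big)_+,\qquad
\gamma\lambda(t)=q(1-t)-\dot u(t).
\]
These functions satisfy \eqref{eq:S1}--\eqref{eq:S2}. As $u$ is symmetric
about $t=1$, we have $Au=(g(q),g(q))$, where
\[
g(q)=\int_0^2u=2\int_0^1s\,(qs-\gamma)_+\,ds=
\begin{cases}
0&\text{if }q\leq\gamma,\\[1mm]
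\dfrac{(q-\gamma)^2(2q+\gamma)}{3q^2}&\text{if }q>\gamma .
\end{cases}
\]
If $\ell>0$, the equation $g(q)=\ell$ has exactly one root, and it gives the
solution of the limit system, with $P^1\equiv-q$. The control is constant on
the interval $|t-1|\leq\gamma/q$, for which the condition in \eqref{eq:flat}
holds with equality. When $\ell\to0^+$ the root tends to $\gamma$, not to $0$.
If $\ell=0$, every $q\in[0,\gamma]$ gives a solution, in agreement with Remark
\ref{rem:dead}.

\section{Conclusions}
For an exactly controllable system with constant matrices and $\beta>0$, the
convergence theorem of Ph.~Destuynder and E.~Liberge follows from the
minimization of $D$ and the inequality \eqref{eq:stab}. The total variation is
never smoothed, and no subsequence in $\varepsilon$ is extracted. When
$b\neq0$ the proof also gives the optimal order in $\varepsilon$ and the
geometric convergence of their algorithm. The constants in these two rates
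depend on $u^0$, and we do not claim that they remain bounded when $b\to0$.

\end{document}
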